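# ON THE CONVERGENCE OF THE IMAGE SPACE RECONSTRUCTION ALGORITHM FOR RANDOM PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Han, Han, Neumann, and Prasad expressed the asymptotic rate $\rho$ of the Image Space Reconstruction Algorithm (ISRA) as the larger of two spectral radii, one for the positive components of the minimizer and one for its zero components. On random problems they observed that $\rho$ is close to 1 and that the first radius is more often the larger. We find the limit law of $\rho$. Let the $m\times n$ matrix $A$ have independent entries with a fixed bounded density on $[0,1]$, where $n^{\varepsilon}\le m\le n^{2-\varepsilon}$. Let $b\in[0,1]^m$ be independent of $A$, with entries of mean $\beta$ and of variance $\tau^2$ bounded away from zero. Then $2(\beta/\tau)^2m\log(n^2/m)\,(1-\rho)$ converges in distribution to a standard exponential variable, whatever the density is. Each of the two radii is the larger with probability tending to $1/2$.

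We also describe the iterations which precede the linear regime. Suppose that the starting vector is independent of $A$ and that the ratios of its components are at most $n^2$. For $\sqrt m\log n\le k\le m/(\log n)^C$, with probability tending to one, the squared error after $k$ steps is $m/k^3$ up to a power of $\log n$.

*Mathematics subject classification:* 65F20, 65Y20, 60B20, 90C20.

*Keywords and phrases:* nonnegative least squares, ISRA, average-case analysis, strict complementarity, Poisson limit.

## 1. Introduction

Suppose that $A\in\mathbb R^{m,n}$ and $b\in\mathbb R^m$ are nonnegative and that $A^Tb>0$. For the nonnegative least squares problem

$$\min\ f(x)=\frac1{2m}\|Ax-b\|_2^2,\quad\text{subject to}\quad x\ge0, \tag{1.1}$$

Daube-Witherspoon and Muehllehner [4] introduced the ISRA iteration

$$x_j^{k+1}=x_j^k\,\frac{(A^Tb)_j}{(A^TAx^k)_j},\qquad j=1,\dots,n,\qquad x^0>0. \tag{1.2}$$

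The factor $1/m$ in (1.1) affects neither the minimizers nor the iterates. The same update makes up each half of the Lee–Seung algorithm [8]. Eggermont [6] proved that $x^k$ converges to a minimizer $x^*$. Let $S=\{j:x_j^*>0\}$ and $r=|S|$. Recall that *strict complementarity* means that $(A^TAx^*-A^Tb)_j>0$ for all $j\notin S$. The rate of convergence is given by the following result.

THEOREM 1.1. (Han, Han, Neumann, and Prasad [7, Theorem 3.2]) *Assume that strict complementarity holds at $x^*$ and that the reduced Hessian $G_R=(A^TA)_{SS}$ is positive definite. Let $\rho_1$ be the spectral radius of*

$$I_r-\operatorname{diag}\big(x_j^*/(A^TAx^*)_j,\ j\in S\big)\,G_R,$$

*and let $\rho_2=\max_{j\notin S}(A^Tb)_j/(A^TAx^*)_j$. Then the asymptotic rate of convergence of (1.2) is $\rho=\max\{\rho_1,\rho_2\}<1$.*

The authors of [7] then experimented with matrices and vectors having independent uniform entries. They typically found $\rho\ge0.99$, and they reported that $\rho_1>\rho_2$ seems to occur more often than the reverse. They also suggested that a more diagonally dominant $G_R$ may give a faster rate. This leads to the question of the present paper: *what is the distribution of the pair $(\rho_1,\rho_2)$ for a large random problem, and how does ISRA converge before the linear rate takes over?*

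We fix $\varepsilon\in(0,1)$, $\tau_0>0$, and a probability law $\nu$ on $[0,1]$ with a bounded density, mean $\alpha$, and variance $\sigma^2$. We let $n\to\infty$ under the following hypotheses.

* **(H1)** $n^\varepsilon\le m\le n^{2-\varepsilon}$.
* **(H2)** The entries of $A$ are independent with law $\nu$.
* **(H3)** The vector $b\in[0,1]^m$ is deterministic, and $\tau\ge\tau_0$, where $\beta=\frac1m\sum_ib_i$ and $\tau^2=\frac1m\sum_i(b_i-\beta)^2$.

A random $b$ independent of $A$ is covered by conditioning on it.

We know of no earlier distributional result on the rate of ISRA, but several works are related. Slawski and Hein [14] showed that for a class of matrices including ours, problem (1.1) behaves like an $\ell_1$-regularized problem. For exactly equi-correlated columns they found the distribution of the size of the support. Bizeul and Najim [2] studied positivity and stability of equilibria of random Lotka–Volterra systems. The rate of ISRA depends on finer information, namely the smallest positive component and the smallest positive Lagrange multiplier when most constraints are active.

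Average-case analyses of gradient methods for unconstrained least squares were given by Paquette, van Merriënboer, Paquette, and Pedregosa [12]. Deift and Trogdon [5] obtained limit laws for eigenvalue algorithms from eigenvalue gaps. Multiplicative dynamics arise also from the Hadamard parametrization of $\ell_1$-regularized least squares. For a fixed problem of that kind, Ouyang, Liu, Pong, and Wang [11] found the Kurdyka–Łojasiewicz exponents $1/2$ and $3/4$, which correspond to linear and $O(k^{-2})$ convergence of the objective. For large random problems, Nishiyama and Imaizumi [10] argued by a nonrigorous mean-field analysis that components near the threshold make the convergence subexponential. We establish the corresponding mechanism for ISRA and determine the power law.

The paper is organized as follows. Section 2 collects estimates on random matrices, a local limit theorem, and a descent inequality. In Section 3 we prove, under (H1)–(H3), that $1-\rho_1$ and $1-\rho_2$ are asymptotically independent exponential variables with the same mean, which does not depend on $\nu$. In Section 4 we consider starting vectors independent of $A$ whose components have ratios at most $n^2$. We prove that, up to logarithmic factors, $f(x^k)-f(x^*)$ is of order $m/k^3$ from $k\approx\sqrt m$ to $k\approx m$, after which it decreases geometrically. The standard descent inequality gives only $O((\log n)/k)$ in this range.

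## 2. Preliminaries

Hypotheses (H1)–(H3) are in force from now on, and $n$ is large. Constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $\varepsilon,\tau_0,\nu$, and on parameters declared to be fixed. We write $X\prec Y$ if $|X|\le(\log n)^CY$ for a constant $C$. By (H1), every power of $\log n$ is $m^{o(1)}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every fixed $p$. The statement that $X=o(Y)$ w.o.p. means that $|X|\le\eta Y$ w.o.p. for each fixed $\eta>0$.

Let $a_j$ be the $j$th column of $A$, and let $\bar a\in\mathbb R^n$ be the vector of column means. Define $Q,c,E,g$ by

$$Q=\frac{A^TA}m=\bar a\bar a^T+\sigma^2I+E,\qquad c=\frac{A^Tb}m=\beta\bar a+g. \tag{2.1}$$

Thus $g_j=a_j^T(b-\beta\mathbf 1)/m$. Since $Q_{jj}\le1$, we have $(Qv)_j^2\le v^TQv$ for every $v$. We shall use the norm

$$\|v\|_*=\|v\|_2+m^{-1/4}\|v\|_1 .$$

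LEMMA 2.1. *W.o.p., for all indices $i,j$ and all $v,w\in\mathbb R^n$,*

$$|\bar a_j-\alpha|+|g_j|+|E_{ij}|\prec m^{-1/2},\qquad v^TEw\prec m^{-1/4}\|v\|_*\|w\|_*. \tag{2.2}$$

*Consequently, if $|T|\prec\sqrt m$, $v$ is supported on $T$, and $w$ is arbitrary, then*

$$v^TQv=(\bar a^Tv)^2+(\sigma^2+o(1))\|v\|_2^2, \tag{2.3}$$

$$\|(Ew)_T\|_2\prec m^{-1/4}\|w\|_*. \tag{2.4}$$

*Proof.* With $\Xi=A-\alpha\mathbf 1\mathbf 1^T$ we have

$$E=(\Xi^T\Xi/m-\sigma^2I)-(\bar a-\alpha\mathbf 1)(\bar a-\alpha\mathbf 1)^T.$$

The entrywise bounds follow from Hoeffding's inequality.

By [15, Theorem 4.6.1], an $m\times p$ matrix $B$ with independent, centered, isotropic rows of bounded subgaussian norm satisfies $\|B^TB/m-I\|_2\le C\max\{\delta,\delta^2\}$, where $\delta=(\sqrt p+t)/\sqrt m$, with probability at least $1-2e^{-t^2}$. We apply this, with $t=m^{1/4}\log n$, to each submatrix of $\Xi/\sigma$ formed by at most $2\lceil\sqrt m\rceil$ columns. There are $\exp O(\sqrt m\log n)$ of them. Hence w.o.p. $\|E_{TT}\|_2\prec m^{-1/4}$ whenever $|T|\le2\lceil\sqrt m\rceil$.

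As in [3], order the entries of $v$ by decreasing modulus and cut them into blocks of length $\lceil\sqrt m\rceil$. The Euclidean norms of the blocks sum to at most $\|v\|_*$. Doing the same for $w$ gives the second bound in (2.2). Finally, $\|v\|_*\prec\|v\|_2$ for $v$ supported on $T$, and (2.3) and (2.4) follow. □

Let $\varphi$ denote the standard normal density. The next lemma is a weighted form of Richter's local limit theorem [13], with the usual proof by exponential tilting.

LEMMA 2.2. *Fix $C_0$, and let $v\in\mathbb R^m$ satisfy $\|v\|_\infty\le C_0$ and $\|v\|_2\ge\sqrt m/C_0$. Let $a\in\mathbb R^m$ have independent entries with law $\nu$, and put $Y=v^T(a-\alpha\mathbf 1)/(\sigma\|v\|_2)$. Then $Y$ has density $(1+o(1))\varphi(y)$, uniformly in $v$ and in $|y|\le\log n$. Moreover, $|Y|\le\sqrt m/\sigma$ always, and $|Y|\le\log n$ w.o.p.*

*Proof.* The last two assertions follow from the Cauchy–Schwarz and Hoeffding inequalities. The weights $v_i/(\sigma\|v\|_2)$ are $O(m^{-1/2})$, and at least $m/C$ of them have modulus at least $1/(C\sqrt m)$.

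Given $y$, reweight the probability measure by $e^{yY}/\mathbb Ee^{yY}$. The entries of $a$ remain independent, with uniformly bounded densities. Taylor expansion of their cumulant generating functions shows that $\log\mathbb Ee^{yY}=y^2/2+o(1)$, and that under the new measure $Y$ has mean $y+o(1)$ and variance $1+o(1)$. The old and new densities of $Y$ therefore satisfy $p(y)=e^{-y^2/2+o(1)}\tilde p(y)$. It remains to show that $\tilde p(y)\to(2\pi)^{-1/2}$ along every admissible sequence of pairs $(v,y)$.

By Lindeberg's theorem, the new characteristic function $\chi(t)$ of $Y-y$ tends to $e^{-t^2/2}$. The characteristic function of a density on $[0,1]$ that is bounded by a constant has modulus at most $\exp(-\min\{t^2,1\}/C)$ and has bounded $L^2$ norm. Hence $|\chi(t)|\le e^{-t^2/C}$ for $|t|\le\sqrt m$. Applying the Cauchy–Schwarz inequality to two factors of $\chi$, and the pointwise bound to the others, gives $\int_{|t|>\sqrt m}|\chi|=O(\sqrt m\,e^{-m/C})$. Fourier inversion and dominated convergence complete the proof. □

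We now introduce the scales of the problem. The $g_j$ are independent, with mean zero and standard deviation $s=\sigma\tau/\sqrt m$. Define $u>0$, $\ell$, and $\kappa$ by

$$\frac{ns\,\varphi(u)}{u^2}=\frac{\sigma^2\beta}\alpha,\qquad \ell=\frac su,\qquad \kappa=\frac{n\varphi(u)}s .$$

Since $\tau_0^2\le\beta\le1$, we have

$$u^2\sim\log\frac{n^2}m\asymp\log n,\qquad \kappa\ell^2=\frac{\sigma^2\beta}\alpha\asymp1,\qquad \kappa=\frac{\beta\,mu^2}{\alpha\tau^2}\asymp m\log n. \tag{2.5}$$

LEMMA 2.3. *For each fixed $y\in\mathbb R$, w.o.p.,*

$$\#\{j:g_j>su+y\ell\}=(e^{-y}+o(1))\kappa\ell,\qquad \sum_j(g_j-su-y\ell)_+=(e^{-y}+o(1))\kappa\ell^2 .$$

*Proof.* As $t\to\infty$, $\int_t^\infty\varphi\sim\varphi(t)/t$ and $\int_t^\infty(x-t)\varphi(x)\,dx\sim\varphi(t)/t^2$. Also $\varphi(u+y/u)\sim e^{-y}\varphi(u)$. Lemma 2.2 with $v=b-\beta\mathbf 1$ thus gives both formulas in expectation.

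Truncating the terms of the second sum at $s\log n$ changes nothing w.o.p. and changes the expectation by $o(1)$. After division of that sum by $s\log n$, both quantities are sums of independent variables in $[0,1]$, with expectation at least $\sqrt m/(C\log n)$. Chernoff's inequality finishes the proof. □

The last preliminary result is deterministic. For a minimizer $x^*$, put

$$V(x)=\sum_jc_j\Big(x_j^*\log\frac{x_j^*}{x_j}-x_j^*+x_j\Big),\qquad F_k=f(x^k)-f(x^*),\qquad U_k=V(x^k)+2F_k .$$

The use of such a Lyapunov function goes back to Eggermont [6]. We include the short proof of the version that we need.

LEMMA 2.4. *For all $k\ge0$, we have $F_{k+1}\le F_k$ and $U_k-U_{k+1}\ge F_k$.*

*Proof.* Let $x=x^k$, $\Delta=x^{k+1}-x$, and $\Gamma=\operatorname{diag}((Qx)_j/x_j)$. Then $\nabla f(x)=Qx-c=-\Gamma\Delta$. The identity

$$v^T(\Gamma-Q)v=\tfrac12\sum_{i,j}Q_{ij}x_ix_j(v_i/x_i-v_j/x_j)^2\ge0$$

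gives $F_k-F_{k+1}=\Delta^T\Gamma\Delta-\frac12\Delta^TQ\Delta\ge\frac12\Delta^T\Gamma\Delta$. Next, $c_j\log(x_j^{k+1}/x_j)\ge-(\nabla f(x))_j$ and $c_j(x_j-x_j^{k+1})=x_j^{k+1}(\nabla f(x))_j$. By convexity,

$$V(x)-V(x^{k+1})\ge(x^{k+1}-x^*)^T\nabla f(x)\ge F_k-\Delta^T\Gamma\Delta .$$

Adding twice the first inequality to this one proves the lemma. □

## 3. The Asymptotic Rate of ISRA

Let $\mu=Qx^*-c$ be the vector of Lagrange multipliers. We combine it with the minimizer into the single vector

$$z=\sigma^2x^*-\mu .$$

The Karush–Kuhn–Tucker conditions say that $\sigma^2x_j^*=(z_j)_+$ and $\mu_j=(-z_j)_+$. Strict complementarity holds exactly when no $z_j$ vanishes. We shall see that $\rho_1$ and $\rho_2$ are governed by the components of $z$ nearest to zero on either side.

### 3.1. The Structure of the Minimizer

Put $\theta=\bar a^Tx^*-\beta$ and $R=b-Ax^*$. The mean of the entries of $R$ is $-\theta$.

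LEMMA 3.1. *The following statements hold w.o.p.*

(a) *$|\theta|+\|z\|_\infty\prec m^{-1/2}$ and $\|x^*\|_1=\beta/\alpha+o(1)$.*

(b) *$\alpha\theta=su+o(\ell)$, and $z_j=g_j-su+o(\ell)$ uniformly in $j$ outside a set $B$ with $|B|\prec m^{1/4}$.*

(c) *$r=(1+o(1))\kappa\ell$, and the set $J=\{j:z_j\ge-\ell\}$ satisfies $|J|\prec\sqrt m$. The minimizer is unique and $G_R$ is positive definite.*

(d) *$\|R\|_\infty=O(1)$ and $\|R\|_2/\sqrt m-\tau\prec m^{-1/4}$.*

*They also hold, with the same $s,u,\ell,\kappa$, after a fixed number of prescribed columns of $A$ are deleted.*

*Proof.* Let $x^*$ be any minimizer. By (2.1),

$$z=g-\theta\bar a-Ex^*. \tag{3.1}$$

The vector $Ax^*$ is the projection of $b$ onto a convex cone, so $\|Ax^*\|_2\le\sqrt m$ and $\bar a^Tx^*\le1$. Hence $\|x^*\|_1=O(1)$, and (2.2) gives $z_j+\theta\bar a_j\prec m^{-1/2}$ for all $j$. Some $z_j$ is positive, because $c>0$ excludes $x^*=0$. Some $z_j$ is at most $\sigma^2\|x^*\|_1/n=O(m^{-1/2})$. These two indices bound $\theta$ from above and from below, and (a) follows.

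By (a), $\|x^*\|_2^2\le\|x^*\|_\infty\|x^*\|_1\prec m^{-1/2}$, so $\|x^*\|_*\prec m^{-1/4}$. Let $B=\{j:|(Ex^*)_j|>m^{-5/8}\}$. For each $T\subseteq B$ with $|T|\le\sqrt m$, (2.4) gives $|T|m^{-5/4}\prec m^{-1}$. Therefore $|B|\prec m^{1/4}$. Outside $B$, (3.1) reads

$$z_j=g_j-\alpha\theta+O(m^{-5/8})=g_j-\alpha\theta+o(\ell).$$

The indices in $B$ contribute $o(1)$ to $\sum_j(z_j)_+$ and to the second sum in Lemma 2.3.

Fix $y>0$. If $\alpha\theta>su+2y\ell$, then Lemma 2.3 gives $\sum_j(z_j)_+\le(e^{-y}+o(1))\kappa\ell^2$. If $\alpha\theta<su-2y\ell$, it gives $\sum_j(z_j)_+\ge(e^{y}+o(1))\kappa\ell^2$. Both are impossible, since (a) and (2.5) imply

$$\sum_j(z_j)_+=\sigma^2\|x^*\|_1=(1+o(1))\kappa\ell^2.$$

This proves (b).

The two counts in (c) follow from (b) and Lemma 2.3. They hold for all minimizers simultaneously. The difference $v$ of two minimizers thus has $\prec\sqrt m$ nonzero entries and satisfies $Av=0$, so $v=0$ by (2.3). The same estimate shows that $G_R$ is positive definite.

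For (d), note that $\|R\|_\infty\le1+\|x^*\|_1$ and

$$\frac1m\|R-(b-\beta\mathbf 1)\|_2^2=\theta^2+\sigma^2\|x^*\|_2^2+x^{*T}Ex^*\prec m^{-1/2}.$$

Finally, deleting a fixed number of columns leaves the conclusions of Lemmas 2.1 and 2.3 intact, so the proof applies to the smaller problem as well. □

### 3.2. Nearly Degenerate Indices

Near zero, the components of $z$ will turn out to have spacing about $1/\kappa$. This is far below the error in Lemma 3.1(b). To reach that scale we remove a few columns, as in the cavity method [9]. The essential feature of the next estimate is that it bounds a *relative* error.

LEMMA 3.2. *Fix $h$, and let $K$ be a prescribed set of $h$ indices. Let $x'$ minimize (1.1) under the additional constraint $x_K=0$, and put $\zeta_j=a_j^T(b-Ax')/m$ for $j\in K$. Then w.o.p.*

$$\|z_K-\zeta_K\|_\infty\prec m^{-1/4}\|z_K\|_\infty .$$

*Proof.* Let $d=x^*-x'$, $\mu'=Qx'-c$, and $Z=\|z_K\|_\infty$. Then $Qd=\mu-\mu'$ and $\mu'_K=-\zeta_K$. For $j\notin K$, complementarity in the two problems gives $d_j(Qd)_j=-x_j^*\mu_j'-x_j'\mu_j\le0$. Hence

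$$d^TQd\le\sum_{j\in K}x_j^*(Qd)_j\le\|x_K^*\|_1\,(d^TQd)^{1/2},$$

and so $d^TQd=O(Z^2)$. By Lemma 3.1(c), $d$ has $\prec\sqrt m$ nonzero entries. Thus (2.3) yields $\|d\|_*\prec\|d\|_2=O(Z)$.

Let $T$ be the intersection of the supports of $x^*$ and $x'$. By Lemma 3.1(b), it contains all but $\prec m^{1/4}$ of the indices with $g_j>su+\ell$. By Lemma 2.3, $\sqrt m\le|T|\prec\sqrt m$. On $T$ both multipliers vanish, so $(Qd)_T=0$, that is,

$$(\bar a^Td)\,\bar a_T=-\sigma^2d_T-(Ed)_T .$$

Taking Euclidean norms and using (2.4), we obtain $\bar a^Td\prec m^{-1/4}Z$. For $j\in K$, another use of (2.4) now gives

$$z_j-\zeta_j=\sigma^2d_j-(Qd)_j=-\bar a_j\,\bar a^Td-(Ed)_j\prec m^{-1/4}Z .\qquad\square$$

Put $\delta_0=1/(\sqrt m\log n)$, and note that $\delta_0=o(\ell)$.

LEMMA 3.3. *Fix bounded intervals $I_1,\dots,I_h$ of positive length. Uniformly in $\delta\in[m^{-2},\delta_0]$ and in distinct indices $j_1,\dots,j_h$,*

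$$\mathbb P\big(z_{j_1}\in\delta I_1,\dots,z_{j_h}\in\delta I_h\big)=(1+o(1))\prod_{i=1}^h\frac{\kappa\delta|I_i|}n .$$

*Proof.* Let $K=\{j_1,\dots,j_h\}$, and condition on the columns outside $K$. They determine $x'$ and the corresponding $\theta'$ and $R'$, which w.o.p. satisfy Lemma 3.1. Conditionally, the $\zeta_j$ with $j\in K$ are independent, and

$$\zeta_j=-\alpha\theta'+s'Y_j,\qquad s'=\frac{\sigma\|R'\|_2}m=s\big(1+O(m^{-1/5})\big),$$

where $Y_j$ is as in Lemma 2.2 with $v=R'$. For $t=O(\delta_0)$ we have $(t+\alpha\theta')/s'=u+o(1/u)$. The conditional density of $\zeta_j$ at such $t$ is therefore

$$(1+o(1))\,\varphi(u)/s=(1+o(1))\,\kappa/n .$$

This proves the formula with $\zeta$ in place of $z$, since the exceptional probabilities are smaller than every power of $n$, while $\kappa\delta/n\ge n^{-4}$.

By Lemma 3.2, w.o.p., if either of $z_K$ and $\zeta_K$ is $O(\delta)$, then they differ by $o(\delta)$. Comparison with slightly larger and slightly smaller intervals completes the proof. □

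### 3.3. The Limit Law

We come to the first main result.

THEOREM 3.4. *Assume* (H1)–(H3), *and put*

$$\Lambda=\frac{\beta^2}{\tau^2}\,m\log\frac{n^2}m .$$

*With probability tending to one, (1.1) has a unique minimizer, the hypotheses of Theorem 1.1 hold, and $r=(\sigma/\alpha+o(1))\sqrt\Lambda$. For all fixed $t_1,t_2\ge0$,*

$$\mathbb P\big(\Lambda(1-\rho_1)>t_1,\ \Lambda(1-\rho_2)>t_2\big)\longrightarrow e^{-t_1-t_2}. \tag{3.2}$$

*In particular, $\mathbb P(2\Lambda(1-\rho)>t)\to e^{-t}$ for $t\ge0$, and $\mathbb P(\rho_1>\rho_2)\to1/2$.*

*Proof.* Take $\delta=1/\kappa$ in Lemma 3.3 and sum over distinct indices. The numbers of points $\kappa z_j$ in finitely many disjoint bounded intervals then have joint factorial moments converging to those of independent Poisson variables, whose means are the lengths of the intervals. By the method of moments, they converge in distribution to these variables.

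In particular, the probability that some $z_j$ vanishes tends to zero. Together with Lemma 3.1(c) and (2.5), this proves the first assertions. It also follows that for

$$z^+=\min_{j\in S}\sigma^2x_j^*,\qquad z^-=\min_{j\notin S}\mu_j,$$

the pair $(\kappa z^+,\kappa z^-)$ converges in distribution to a pair of independent standard exponential variables.

It remains to relate this pair to the two radii. W.o.p., both $c_j$ and $(Qx^*)_j=c_j+\mu_j$ equal $\alpha\beta+o(1)$, uniformly in $j$. Hence

$$1-\rho_2=\min_{j\notin S}\frac{\mu_j}{c_j+\mu_j}=(1+o(1))\frac{z^-}{\alpha\beta}. \tag{3.3}$$

The nonnegative matrix $\operatorname{diag}(x_j^*/c_j,\ j\in S)\,Q_{SS}$ fixes the positive vector $x_S^*$ and is similar to a positive definite matrix. Its eigenvalues therefore lie in $(0,1]$, and

$$1-\rho_1=\min_{0\ne v\in\mathbb R^S}\ \frac{v^TQ_{SS}v}{\sum_{j\in S}c_jv_j^2/x_j^*}.$$

By (2.3), this minimum is at least $(1+o(1))z^+/(\alpha\beta)$.

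For the reverse inequality, choose $i\in S$ with $x_i^*$ smallest. Put $v_i=1$ and $v_j=-\bar a_i/((r-1)\bar a_j)$ for the other $j\in S$. Then $\bar a^Tv=0$ and $\|v\|_2^2=1+O(1/r)$. The numerator is $\sigma^2+o(1)$ by (2.3), and the denominator is at least $c_i/x_i^*$. Thus

$$1-\rho_1=(1+o(1))\frac{z^+}{\alpha\beta}. \tag{3.4}$$

Since $\alpha\beta\kappa\sim\Lambda$ by (2.5), formulas (3.3) and (3.4) give (3.2). □

For a vector $b$ with independent uniform entries, $\beta^2/\tau^2\to3$ in probability. Conditioning on $b$ gives the answer for the model used in [7].

COROLLARY 3.5. *If all entries of $A$ and $b$ are independent and uniform on $[0,1]$, and* (H1) *holds, then $6m\log(n^2/m)\,(1-\rho)$ converges in distribution to a standard exponential variable, and $\mathbb P(\rho_1>\rho_2)\to1/2$.*

REMARK 3.6. (1) The preference for $\rho_1>\rho_2$ seen in the experiments of [7] disappears in the limit. Strict complementarity does hold, as was observed there, but the rate is set by the index at which it comes closest to failing.

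(2) The ratio of a diagonal entry of $G_R$ to an off-diagonal entry is $1+\sigma^2/\alpha^2+o(1)$, and the choice of $\nu$ can make this an arbitrarily large constant. Doing so enlarges the support of $x^*$ but has no effect on the limit law of the rate.

(3) By (2.3), the condition number of $G_R$ is of order $r\asymp\sqrt{m\log n}$. The quantity $1/(1-\rho)$, which measures the asymptotic number of iterations per digit, is of the order of its square.

## 4. Convergence Before the Linear Regime

Theorem 3.4 says nothing about the first $\Lambda$ or so iterations. We study them under the following hypothesis.

* **(H4)** The vector $x^0>0$ is deterministic, and $\max_jx_j^0\le n^2\min_jx_j^0$.

This includes the constant vector. By conditioning, it also covers a vector with independent uniform entries drawn independently of the data, which satisfies the inequality with probability at least $1-1/n$. Rescaling $x^0$ does not change the later iterates. We therefore take $\|x^0\|_1=1$, so that $n^{-3}\le x_j^0\le1$.

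We work on the event where the conclusions of Lemmas 2.1 and 3.1 hold. All entries of $Q-\sigma^2I$ are then $\alpha^2+o(1)$, and $c_j\asymp1$. It follows from (1.2) that, for all $j$ and $k$,

$$\|x^k\|_1\asymp(Qx^k)_j\asymp\big((Q-\sigma^2I)x^k\big)_j\asymp1. \tag{4.1}$$

Since $U_0=O(\log n)$, Lemma 2.4 gives

$$U_k\prec1,\qquad\sum_{k\ge0}F_k\prec1,\qquad F_k\prec\frac1{k+1}. \tag{4.2}$$

Write $d^k=x^k-x^*$, so that $F_k=\frac12(d^k)^TQd^k+\mu^Tx^k$. Recall that $x_j^*=0$ and $\mu_j>\ell$ for $j$ outside the set $J$ of Lemma 3.1(c).

LEMMA 4.1. *For every $v\in\mathbb R^n$ and every $k\ge0$,*

$$\|v\|_*^2\prec v^TQv+m^{-1/2}\|v_{J^c}\|_1^2, \tag{4.3}$$

$$\|d^k\|_*^2\prec F_k,\qquad\sigma^2\|d^k\|_2^2\le3F_k. \tag{4.4}$$

*Proof.* As $|J|\prec\sqrt m$, we have $\|v\|_*^2\prec\|v\|_2^2+m^{-1/2}\|v_{J^c}\|_1^2$. By (2.1) and (2.2),

$$\sigma^2\|v\|_2^2\le v^TQv+m^{-1/5}\|v\|_*^2. \tag{4.5}$$

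Substituting and absorbing the last term gives (4.3). By (4.1),

$$\|d^k_{J^c}\|_1^2=O(\|x^k_{J^c}\|_1)=O(\mu^Tx^k/\ell)\prec\sqrt m\,F_k.$$

This gives the first part of (4.4), and (4.5) then gives the second. □

A multiplicative algorithm can stall if a component that is positive at the minimizer first becomes extremely small. The next lemma excludes this. Its proof uses the accumulated error; time-integrated trajectories of multiplicative flows are used, for a different purpose, by Berthier [1].

LEMMA 4.2. *There is a constant $C$ such that*

$$\log(x_j^*/x_j^k)\le(\log n)^C\qquad\text{for all }j\in S \tag{4.6}$$

*and all $0\le k\le m^2$.*

*Proof.* Put

$$w^k=\sum_{l<k}d^l,\qquad W=1+\max_{k\le m^2}\|w^k\|_1,\qquad q=Qx^*,\qquad\eta=\frac1{nm^2},\qquad\tilde x_j=x_j^*+\eta .$$

By (1.2),

$$\log\frac{x_j^k}{x_j^{k+1}}=\log\frac{q_j}{c_j}+\log\Big(1+\frac{(Qd^k)_j}{q_j}\Big).$$

By (4.1) and $(Qd^k)_j^2\le2F_k$, the last logarithm equals $(Qd^k)_j/q_j+O(F_k)$. Summation gives

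$$(Qw^k)_j=q_j\log\frac{\tilde x_j}{x_j^k}-kq_j\log\frac{q_j}{c_j}+e_j^k, \tag{4.7}$$

where $\|e^0\|_\infty=O(\log n)$ and $\|e^{k+1}-e^k\|_\infty=O(F_k)$. In particular, $\|e^k\|_\infty\prec1$.

*Step 1: $W\prec\sqrt m$.* The product $d_j^k\log(\tilde x_j/x_j^k)$ is positive only if $x_j^*<x_j^k<\tilde x_j$, and then it is at most $\eta$. Also, $q_j\log(q_j/c_j)$ vanishes on $S$ and is at least $\mu_j$ outside $S$. Multiplying (4.7) by $d_j^k$ and summing over $j$, we get

$$(d^k)^TQw^k\le O(n\eta)-k\,\mu^Tx^k+(e^k)^Td^k .$$

Let $t\le m^2$. Summation by parts and (4.2) give $\sum_{k<t}(e^k)^Td^k\prec W$. Since

$$(w^{k+1})^TQw^{k+1}-(w^k)^TQw^k\le2(d^k)^TQw^k+2F_k,$$

we conclude that

$$(w^t)^TQw^t+\sum_{k<t}k\,\mu^Tx^k\prec W. \tag{4.8}$$

Let $k_0=m^{1/4}W^{1/2}$. Using (4.1) for $k\le k_0$ and (4.8) for $k>k_0$, we obtain

$$\|w^t_{J^c}\|_1=\sum_{k<t}\|x^k_{J^c}\|_1\prec k_0+\frac W{\ell k_0}\prec m^{1/4}W^{1/2}.$$

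Now (4.3) and (4.8) yield $\|w^t\|_*\prec W^{1/2}$. Hence $W\prec m^{1/4}W^{1/2}$, as claimed.

*Step 2: reduction to one component.* Let $k\le m^2$. By Step 1, (2.2), and Lemma 3.1(a), we have $\|Ew^k\|_\infty\prec1$ and $x^{*T}w^k\prec1$. Multiplying (4.7) by $x_j^*$ and summing over $S$ gives

$$x^{*T}Qw^k=V(x^k)+O(1)+x^{*T}e^k\prec1 .$$

Since $\bar a^Tx^*\asymp1$, it follows from (2.1) that $\bar a^Tw^k\prec1$. Thus (4.7) becomes

$$\sigma^2w_j^k-c_j\log(\tilde x_j/x_j^k)\prec1,\qquad j\in S. \tag{4.9}$$

*Step 3: conclusion.* Fix $j\in S$, and let $l\le k$ be the last index with $x_j^l\ge\eta$. By (4.9), $w_j^l\prec1$. Moreover, $w_j^k\le w_j^l+x_j^l+m^2\eta$. If there is no such $l$, then $w_j^k\le m^2\eta$. In both cases $w_j^k\le(\log n)^C$, and (4.9) gives (4.6) with a larger constant. □

We can now prove the second main result.

THEOREM 4.3. *Assume* (H1)–(H4). *There is a constant $C$ such that, with $L=(\log n)^C$, the following statements hold.*

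(i) *With probability tending to one, for all $k\ge1$,*

$$\frac{\sigma^2}3\|x^k-x^*\|_2^2\le f(x^k)-f(x^*)\le L\,\frac m{k^3}\exp\Big(-\frac k{Lm}\Big).$$

(ii) *For every sequence of integers $k=k(n)$ with $\sqrt m\log n\le k\le m/L$, with probability tending to one,*

$$\|x^k-x^*\|_2^2\ge\frac m{Ck^3}.$$

*Proof of* (i). The first inequality is in (4.4). Let $N(\delta)=\#\{j:|z_j|\le\delta\}$. By Lemma 3.3, $\mathbb EN(\delta)\le3\kappa\delta$ for $\delta\in[m^{-2},\delta_0]$. Apply Markov's inequality at the $O(\log n)$ points $\delta=2^{-i}\delta_0$ of this interval. With probability tending to one, $N(\delta)\le\kappa\delta\log^2n$ at all of them. At the smallest of these points, the bound forces $N(\delta)=0$. Therefore

$$N(\delta)\prec m\delta\quad(0<\delta\le\delta_0),\qquad\text{and hence}\qquad\max_j|z_j|^{-1}\prec m. \tag{4.10}$$

We next compare $U_k$ with $F_k$. For $a,x>0$, let $\psi(a,x)=a\log(a/x)-a+x$. Then

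$$\psi(a,x)\le|x-a|\max\{1,\log(a/x)\},\qquad\psi(a,x)\le(x-a)^2/x .$$

If $x<a/2$, then $|x-a|\le2(x-a)^2/a$. Thus, whenever (4.6) holds, the term of $V(x^k)$ with index $j\in S$ is

$$\prec\min\{|d_j^k|,\ (d_j^k)^2/z_j\}.$$

For $j\notin S$ the term equals $c_j|d_j^k|=c_j\mu_jx_j^k/|z_j|$. We separate the indices with $|z_j|\le\delta$ from the others and use (4.4). Whenever (4.6) holds, this gives

$$U_k\prec\sqrt{N(\delta)F_k}+F_k/\delta,\qquad0<\delta\le\delta_0. \tag{4.11}$$

By (4.10), we may choose $\delta$ with $N(\delta)=0$ and $1/\delta\prec m$. Then $U_k\prec mF_k$, and Lemma 2.4 yields

$$U_{k+1}\le\Big(1-\frac1{L_1m}\Big)U_k, \tag{4.12}$$

where $L_1$ is a power of $\log n$. By Lemma 4.2 this holds for $k\le m^2$, so $U_{m^2}\prec e^{-m/L_1}$. Now $\psi(a,x)\ge a/6$ for $x\le a/2$, and $1/x_j^*\prec m$ on $S$. Since $U_k$ decreases, it follows that $x_j^k>x_j^*/2$ for $j\in S$ and $k\ge m^2$. Thus (4.6), (4.11), and (4.12) hold for every $k$.

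Note that $F_k>0$, since $x^k>0$ and the unique minimizer has zero components. By (4.2), there is a $k_1\prec\sqrt m$ such that $F_k\le m\delta_0^3$ for $k\ge k_1$. For these $k$, take $\delta=(F_k/m)^{1/3}$ in (4.11). By (4.10), $U_k\prec m^{1/3}F_k^{2/3}$. Lemma 2.4 and the convexity of $t^{-1/2}$ now give

$$U_{k+1}^{-1/2}-U_k^{-1/2}\ge\tfrac12U_k^{-3/2}F_k\ge\frac1{L_2\sqrt m},\qquad k\ge k_1,$$

with $L_2$ another power of $\log n$. Hence $U_k\prec m/k^2$ for $k\ge2k_1$. For $1\le k<2k_1$ the same bound follows from $U_k\prec1$. Finally, Lemma 2.4 and (4.12) give

$$kF_{3k}\le U_{2k}\le U_ke^{-k/(L_1m)}\prec\frac m{k^2}\,e^{-k/(L_1m)} .$$

As $F_k$ is nonincreasing and $F_0=O(1)$, this proves (i) for every sufficiently large $C$.

*Proof of* (ii). We show that after $k$ steps the algorithm has not yet separated most indices with $z_j\approx1/k$ from those with $z_j\approx-1/k$.

Using (4.2) for $l\le\sqrt m$ and part (i) for larger $l$, we get $\sum_lF_l^{1/2}\prec m^{1/4}$. Put $\omega_j=\sum_{l\ge0}|(Ed^l)_j|$. If $|T|\le\sqrt m$, then (2.4) and (4.4) give

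$$\sum_{j\in T}\omega_j\le|T|^{1/2}\sum_l\|(Ed^l)_T\|_2\prec|T|^{1/2}.$$

Applying this to subsets of $\Omega=\{j:\omega_j>1\}$ shows that $|\Omega|\prec1$.

Since $(Q-\sigma^2I)x^*=c-z$, the iteration (1.2) can be written as

$$\frac1{x_j^{l+1}}=\frac{p_j^l}{x_j^l}+\frac{\sigma^2}{c_j},\qquad p_j^l=1-\frac{z_j}{c_j}+\frac{\bar a_j}{c_j}\,\bar a^Td^l+\frac{(Ed^l)_j}{c_j},$$

and $p_j^l\asymp1$ by (4.1). Solving the recursion, we find

$$\frac1{x_j^k}=\frac1{x_j^0}\prod_{l=0}^{k-1}p_j^l+\frac{\sigma^2}{c_j}\sum_{t=1}^k\ \prod_{l=t}^{k-1}p_j^l. \tag{4.13}$$

We have $\bar a_j/c_j-1/\beta\prec m^{-1/2}$. Also $(\bar a^Td^l)^2\le2F_l$, because $\bar a^Td^l$ is the mean of the entries of $Ad^l$. So if $i,j\notin\Omega$ and $|z_i|,|z_j|\le2/k$, then

$$\sum_{l<k}|\log p_i^l-\log p_j^l|=O(1).$$

If in addition $x_i^0$ and $x_j^0$ are within a factor 2 of each other, a termwise comparison in (4.13) yields

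$$x_i^k\asymp x_j^k. \tag{4.14}$$

By (H4), there is a deterministic set $\mathcal C$ of at least $n/(1+2\log_2n)$ indices on which $x^0$ varies by at most a factor 2. Let

$$T_\pm=\{j\in\mathcal C:\ 1/k\le\pm z_j\le2/k\},\qquad\lambda=\frac{|\mathcal C|\kappa}{nk}.$$

By (2.5), $\lambda\ge\gamma m/k\ge\gamma L$ for a constant $\gamma>0$. Lemma 3.3 with $\delta=1/k$ and $h=1,2$ shows that $|T_\pm|$ has mean $(1+o(1))\lambda$ and variance $o(\lambda^2)$. We take the exponent in $L$ large enough that $|\Omega|=o(L)$. By Chebyshev's inequality, with probability tending to one, both sets $T_\pm\setminus\Omega$ have at least $\lambda/2$ elements.

Suppose first that $x_j^k\le1/(2\sigma^2k)$ for every $j\in T_+\setminus\Omega$. Since $x_j^*\ge1/(\sigma^2k)$ there, we have $|d_j^k|\ge1/(2\sigma^2k)$ throughout that set. In the opposite case, (4.14) shows that $d_j^k=x_j^k$ is at least a positive constant times $1/k$ for every $j\in T_-\setminus\Omega$. Either way, $\|d^k\|_2^2$ is at least a positive constant times $\lambda/k^2$, which proves (ii). □

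## 5. Final Remarks

Under (H1)–(H4), both stages of the convergence of ISRA have the same cause. The numbers $z_j=\sigma^2x_j^*-\mu_j$ have density of order $m\log n$ on both sides of zero. After $k$ steps, about $m/k$ of the indices are still unresolved, and each contributes about $1/k^2$ to the squared error, up to logarithmic factors. The index closest to zero determines the linear rate, and in the limit it is equally likely to lie on either side.

We have not determined the power of the logarithm in Theorem 4.3, and we have not treated the range $m>n^{2-\varepsilon}$. The independence of $b$ and $A$ is used in Lemmas 2.3 and 3.3, so data of the form $b=Ax+\text{noise}$ are not covered. It would be interesting to know whether the probability $1/2$ persists for such data. Our results apply to a subproblem of the Lee–Seung algorithm in which the fixed factor and a column of the data satisfy (H1)–(H3). They do not apply to the alternating algorithm itself, whose factors depend on the data.
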